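\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\indep}[3]{I(#1,#2\,|\,#3)}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lA}{\mathsf{A}}
\newcommand{\lB}{\mathsf{B}}
\newcommand{\lC}{\mathsf{C}}
\newcommand{\lD}{\mathsf{D}}
\newcommand{\ttest}{\tau_{\mathrm{test}}}
\newcommand{\tlat}{\tau_{\mathrm{lat}}}

\begin{document}

\title{On the Random Conditional Independence Implication Problem:\\
A Dichotomy for Lattice Exclusion under Product Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
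\maketitle

\begin{abstract}
The conditional independence (CI) implication problem for finite discrete
probability measures, which is undecidable, is studied on random instances. A
statement is drawn by putting each of $n$ variables independently into its
first side, its second side, its conditioning set, or none of these, with fixed
positive probabilities $\alpha,\beta,\gamma,\delta$, where $\alpha\le\beta$.
One such statement is the consequent, and others arrive one at a time as
antecedents. A linear-time falsification test is formed from a
lattice-exclusion heuristic of Niepert, Van Gucht, and Gyssens and its dual. It
is shown that, with probability $1-e^{-\Omega(n)}$, (1) if $\beta>\gamma\delta$,
the implication becomes valid at the very step at which the test stops
rejecting it; (2) if $\beta<\gamma\delta$, it stays invalid exponentially longer
than the full lattice-exclusion criterion and its dual can detect; and (3) the
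number of antecedents needed grows at most at an explicit exponential rate,
which is exact if $\beta\ge\gamma\delta$ or $\beta$ is slightly smaller. The
uniform law falls under (1). Hence, for every number of antecedents, the test
gives the right answer on all but a fraction $e^{-\Omega(n)}$ of all instances.
\end{abstract}

\section{Introduction}
\label{sec-intro}

Much of probabilistic reasoning, from the elicitation of expert knowledge to
the learning of graphical models, consists of drawing conclusions from
conditional independence (CI) statements. The \emph{implication problem} asks
whether every discrete probability measure that satisfies given antecedents
also satisfies a given consequent. The problem has no finite axiomatization
(Studen\'y~\cite{Stu92}) and is undecidable (Li~\cite{Li}, K\"uhne and
Yashfe~\cite{KY}). It remains intractable when the domains are bounded
(Makowski~\cite{Mak}). Exact procedures exist for fragments, such as saturated
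statements (Geiger and Pearl~\cite{GP}) and pairs of antecedents
(Studen\'y~\cite{Stu94}). For other inputs one runs a validation procedure and
a falsification procedure side by side (Bouckaert and Studen\'y~\cite{BS}).
Niepert, Van Gucht, and Gyssens~\cite{NVG} introduced the
\emph{lattice-exclusion criterion} for falsification, along with two fast
heuristics for it. They found these very effective on random instances with
five variables, although a ``decision gap'' of unresolved instances remained.
The later published work on random instances that we know of is also
experimental (Niepert~\cite{Nie}, Baioletti et al.~\cite{BBV}, Bouckaert et
al.~\cite{BHLS}). It leaves open whether, as the number of variables grows, an
instance that survives such simple tests is typically valid.

We answer this question for all product laws on CI statements, apart from one
critical surface. Each of $n$ variables enters $A$, $B$, or $C$ in
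$\indep{A}{B}{C}$, or is omitted, with fixed positive probabilities
$\alpha,\beta,\gamma,\delta$. By symmetry we take $\alpha\le\beta$. The
\emph{two-sided test} rejects an instance unless some antecedent conditions
only on variables on which the consequent conditions, and some antecedent
mentions all variables that the consequent mentions. Its first half is
Heuristic~1 of~\cite{NVG}. We draw a consequent, add antecedents one at a time,
and prove that the following hold with probability $1-e^{-\Omega(n)}$.
\begin{enumerate}
\item[(1)] If $\beta>\gamma\delta$, the implication becomes valid exactly when
it first passes the test (Theorem~\ref{thm-exact}). The test is therefore right
for all numbers of antecedents at once, including those at the transition from
invalid to valid.
\item[(2)] If $\beta<\gamma\delta$, validity needs more antecedents, by a factor
exponential in $n$, than are needed to pass the full lattice-exclusion
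criterion and its dual (Theorem~\ref{thm-fail}).
\item[(3)] For an explicit $\Theta$ and every $\varepsilon>0$, at most
$e^{(\Theta+\varepsilon)n}$ antecedents are needed. The exponent $\Theta$ is
exact for $\beta\ge\gamma\delta$, and also in a strip below the critical
surface, where lattice exclusion no longer determines it
(Theorem~\ref{thm-exponent}).
\end{enumerate}
The uniform law on all $4^n$ statements satisfies $\beta>\gamma\delta$. For this
law the transition takes place near $(4/3)^{3n/4}$ antecedents, and we find the
limiting probability of validity throughout the transition. Statement (1) is
analogous to the fact that a random graph becomes connected when its last
isolated vertex disappears (Bollob\'as and Thomason~\cite{BT}).

Validity is proved in the additive setting. We associate with the antecedents a
system of moves between sets of variables, along which the increments of a
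supermodular function cannot increase. Random antecedents connect all sets in a
wide range of sizes by such moves, and this forces the function to be modular
on that range. The two antecedents that the test looks for then extend the
range far enough to cover the consequent. Invalidity is proved by growing a
linear counter-model along the same moves, starting from the measure that
underlies lattice exclusion. A typical move changes the size of the
consequent's conditioning set by about $(\beta-\gamma\delta)n$, which explains
the dichotomy.

Since the four probabilities are fixed, our results do not cover the random
\emph{elementary} antecedents used in the experiments of~\cite{BS,NVG}. For
$\beta$ well below $\gamma\delta$, we bound the exponent of the threshold from
both sides but do not determine it.

\section{CI Statements and Random Instances}
\label{sec-prelim}

This section fixes notation and recalls standard facts about supermodular
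functions and linear codes. The set $S$ consists of $n$ variables. We write $AB$
for $A\cup B$ and $a$ for $\{a\}$. In a discrete probability measure, every
variable has a finite domain.

\begin{definition}
A \emph{CI statement} is an expression $s=\indep{A_s}{B_s}{C_s}$ with pairwise
disjoint $A_s,B_s,C_s\subseteq S$. Its \emph{omitted set} is
$D_s=S-A_sB_sC_s$, and its \emph{dual} is $s^*=\indep{A_s}{B_s}{D_s}$. It is
\emph{trivial} if $A_s$ or $B_s$ is empty, and \emph{elementary} if both are
singletons. We write $\cC\models c$ if every discrete probability measure that
satisfies all statements in $\cC$ satisfies $c$.
\end{definition}

The duality is that of Mat\'u\v{s}~\cite{Mat92}. We put
$\cC^*=\{s^*\mid s\in\cC\}$.

The \emph{gap} of a function $F:2^S\to\mathbb{R}$ at $\indep{A}{B}{C}$ is
\[
F(ABC)+F(C)-F(AC)-F(BC).
\]
Following~\cite{NVG}, we say that $F$ \emph{a-satisfies} a statement if this gap
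is zero. The function is \emph{supermodular} if all its gaps are non-negative.
The gap at $\indep{AA'}{B}{C}$ is the sum of the gaps at $\indep{A'}{B}{C}$ and
$\indep{A}{B}{CA'}$. It follows that supermodularity need only be checked at
elementary statements. It also follows that a supermodular function which
a-satisfies a statement continues to do so when variables are deleted from
either side or moved into the conditioning set. The function $F^*(U)=F(S-U)$
has the same gap at $s^*$ as $F$ has at $s$.

The multi-information function of a discrete probability measure $P$ is
supermodular, and it a-satisfies precisely the statements that $P$ satisfies
(Studen\'y~\cite{Stu05}). The same is true of the negative of the entropy
function. Thus $\cC\models c$ holds if every supermodular function that
a-satisfies $\cC$ also a-satisfies $c$. We then call the implication
\emph{structural}.

Our counter-models are linear (see Mat\'u\v{s}~\cite{Mat97}). A \emph{code} is a
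subspace $V$ of $E^S$, where $E=\mathbb{F}_2^d$ for some $d$. Let $P_V$ be the
uniform measure on $V$, and let $Z(z)=\{x\in S\mid z(x)=0\}$ be the \emph{zero
set} of a vector $z$.

\begin{lemma}
\label{lem-code}
Let $V$ be a code and let $s=\indep{A}{B}{C}$.
(1) $P_V$ satisfies $s$ if and only if every vector of $V$ that vanishes on $C$
is the sum of a vector of $V$ that vanishes on $AC$ and one that vanishes on
$BC$.
(2) $P_V$ satisfies $s$ if and only if $P_{V^\perp}$ satisfies $s^*$.
\end{lemma}

\begin{proof}
Let $V[U]$ consist of the vectors of $V$ that vanish on $U$. The marginal of
$P_V$ on $U$ has entropy $\dim V-\dim V[U]$ bits. Hence $P_V$ satisfies $s$ if
and only if
\[
\dim V[C]+\dim V[ABC]=\dim V[AC]+\dim V[BC].
\]
Since $V[AC]\cap V[BC]=V[ABC]$, this says that $V[C]=V[AC]+V[BC]$. Part (2)
follows from the identity $\dim V^\perp[S-U]=d|U|-\dim V+\dim V[U]$.
\end{proof}

A CI statement assigns to each variable one of the letters $\lA,\lB,\lC,\lD$.
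Random statements are obtained by choosing these letters independently.

\begin{definition}[Random instances]
Let $\pi=(\alpha,\beta,\gamma,\delta)$ be a distribution on
$\{\lA,\lB,\lC,\lD\}$ with positive entries and $\alpha\le\beta$. Let
$c,s_1,s_2,\ldots$ be independent statements with law $\pi^S$, and let
$\cC_m=\{s_1,\ldots,s_m\}$. The \emph{implication time} $\tau$ is the least $m$
with $\cC_m\models c$.
\end{definition}

Throughout, $\pi$ is fixed and $n$ tends to infinity. An event holds \emph{with
high probability} (whp) if it fails with probability $e^{-\Omega(n)}$. The
implied constant may depend on $\pi$ and on the other fixed parameters of the
assertion. For instance, $c$ is non-trivial whp. We use Hoeffding's inequality
in the following form: a sum of at most $n$ independent $[0,1]$-valued random
variables exceeds its mean by $\sigma n$ with probability at most
$e^{-2\sigma^2n}$, and likewise for deviations below the mean.

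\section{Two-Sided Lattice Exclusion}
\label{sec-lattice}

We now recall the lattice-exclusion criterion, add its dual, and compute for
how long the two reject a random instance. As in~\cite{NVG}, let
\[
\cL(s)=\{U\subseteq S\mid C_s\subseteq U,\ A_s\nsubseteq U,\ B_s\nsubseteq U\},
\qquad \cL(\cC)=\bigcup_{s\in\cC}\cL(s).
\]
The first half of the next proposition is the criterion of~\cite{NVG}. The
measures in its proof, a shared bit and a parity constraint, are classical
(see Studen\'y~\cite{Stu05}).

\begin{proposition}
\label{prop-exclusion}
If $\cL(c)\nsubseteq\cL(\cC)$ or $\cL(c^*)\nsubseteq\cL(\cC^*)$, then some
measure on binary variables satisfies $\cC$ but not $c$.
\end{proposition}

\begin{proof}
Let $U\in\cL(c)-\cL(\cC)$, and let $v\in\mathbb{F}_2^S$ have zero set $U$. By
Lemma~\ref{lem-code}(1), the uniform measure on $\{0,v\}$ violates a statement
$s$ exactly if $U\in\cL(s)$. The other case follows by
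Lemma~\ref{lem-code}(2).
\end{proof}

For non-trivial $c$ we have $C_c\in\cL(c)$ and $D_c\in\cL(c^*)$. The following
test therefore never rejects a valid implication. It runs in time linear in the
length of its input.

\medskip
\noindent{\bf Two-Sided Test}. {\tt Input}: Antecedents $\cC$ and a non-trivial
consequent $c$. {\tt Test}: if there are $s,s'\in\cC$ with $C_s\subseteq C_c$
and $D_{s'}\subseteq D_c$, pass; otherwise reject.
\medskip

Let $\tau_1$ be the least $m$ with $C_{s_m}\subseteq C_c$, let $\tau_2$ be the
least $m$ with $D_{s_m}\subseteq D_c$, and let $\ttest=\max(\tau_1,\tau_2)$.
Let $\tlat$ be the least $m$ for which both $\cL(c)\subseteq\cL(\cC_m)$ and
$\cL(c^*)\subseteq\cL(\cC_m^*)$. For non-trivial $c$,
\[
\ttest\le\tlat\le\tau .
\]
Put $\lambda(p)=-(1-p)\ln(1-p)$ and
$\Lambda=\max(\lambda(\gamma),\lambda(\delta))$.

\begin{lemma}
\label{lem-times}
For each $\varepsilon>0$, whp
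$e^{(\Lambda-\varepsilon)n}\le\ttest\le\tlat\le e^{(\Lambda+\varepsilon)n}$.
\end{lemma}

\begin{proof}
Given $c$, the time $\tau_1$ is geometric with success probability
$q=(1-\gamma)^{n-|C_c|}$, and whp
$|\ln q+\lambda(\gamma)n|\le\varepsilon n/2$. Since $\tau_1\le m$ has
probability at most $mq$, whp $\tau_1\ge e^{(\lambda(\gamma)-\varepsilon)n}$.

For $a\in A_c$ and $b\in B_c$, an antecedent $s$ has $C_s\subseteq C_c$,
$a\in A_s$, and $b\in B_s$ with probability at least $\alpha\beta q$. So whp
every pair $(a,b)$ has such an antecedent by time
$e^{(\lambda(\gamma)+\varepsilon)n}$. Each $U\in\cL(c)$ contains $C_c$ and
avoids some pair $(a,b)$, and then lies in the corresponding $\cL(s)$. The dual
statements are treated in the same way.
\end{proof}

\section{The Additive Framework - Chains and Flat Functions}
\label{sec-additive}

This section is deterministic. We first give a rule for comparing the
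increments of a supermodular function. We then show that two suitable
antecedents imply the consequent once these increments are constant on sets of
intermediate size.

\subsection{Chains of CI Statements}

For $a\in S$ and $U\subseteq S-a$, let $\partial_aF(U)=F(Ua)-F(U)$. If $F$ is
supermodular, then $\partial_aF$ is non-decreasing with respect to inclusion.

\begin{definition}
Let $a\in S$ and $U,W\subseteq S-a$. A sequence of statements
$\indep{A_j}{B_j}{C_j}$, $1\le j\le\ell$, is an \emph{$a$-chain from $U$ to
$W$} if $a\in A_j$ for all $j$, and the sets
\[
U_0=U,\qquad U_j=B_jC_j\cup(U_{j-1}\cap A_j)
\]
satisfy $C_j\subseteq U_{j-1}$ for all $j$ and $W\subseteq U_\ell$.
\end{definition}

\begin{lemma}
\label{lem-chain}
If a supermodular function $F$ a-satisfies all statements of an $a$-chain from
$U$ to $W$, then $\partial_aF(W)\le\partial_aF(U)$.
\end{lemma}

\begin{proof}
By induction, no $U_j$ contains $a$. Let $K=C_j\cup(U_{j-1}\cap A_j)$. Then
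$K\subseteq U_{j-1}$, and $F$ a-satisfies $\indep{a}{B_j}{K}$. Hence
$\partial_aF(U_j)=\partial_aF(K)\le\partial_aF(U_{j-1})$. Finally,
$\partial_aF(W)\le\partial_aF(U_\ell)$.
\end{proof}

\begin{example}
The statements $\indep{a}{z}{x}$, $\indep{a}{y}{z}$, $\indep{a}{x}{y}$ form an
$a$-chain from $x$ to $xy$, so they imply $\indep{a}{y}{x}$. This is one of the
cyclic rules of Studen\'y~\cite{Stu92}. Lemma~\ref{lem-chain} rests on the same
idea as those rules and their database counterparts (Sagiv and
Walecka~\cite{SW}).
\end{example}

\subsection{Flat Functions}

\begin{definition}
Let $k,k'$ be non-negative integers with $k+k'<n$. A function $F$ is
\emph{$(k,k')$-flat} if, for each $a\in S$, the increment $\partial_aF(U)$ is
the same for all $U\subseteq S-a$ with $|U|\ge k$ and $|S-Ua|\ge k'$.
\end{definition}

\begin{proposition}
\label{prop-ends}
Let $F$ be supermodular and $(k,k')$-flat, and let $c$ be a CI statement.
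Suppose that $F$ a-satisfies statements $s$ and $s'$ such that
\begin{enumerate}
\item[(i)] $C_s\subseteq C_c$, \ $|C_c\cup A_s|\ge k$, \ and \
$|(C_c-D_s)\cup B_s|\ge k$;
\item[(ii)] $D_{s'}\subseteq D_c$, \ $|D_c\cup A_{s'}|\ge k'$, \ and \
$|(D_c-C_{s'})\cup B_{s'}|\ge k'$.
\end{enumerate}
Then $F$ a-satisfies $c$.
\end{proposition}

\begin{proof}
Subtracting a function of the form $f_0+\sum_{a\in U}f_a$ changes no gap. So we
may assume that $\partial_aF(U)=0$ whenever $k\le|U|<n-k'$. The sets with sizes
from $k$ to $n-k'$ are connected under adding and removing single elements, so
we may also assume that $F$ vanishes on them.

Let $G(U)=F(U)$ for $|U|\le k$ and $G(U)=0$ otherwise, and let $G'=F-G$. The
function $G$ agrees with $F$ on sets of size at most $k+1$ and vanishes on sets
of size at least $k$. Its gap at $\indep{a}{b}{K}$ is thus that of $F$ if
$|K|<k$, and zero otherwise. Hence both $G$ and $G'$ are supermodular, and both
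a-satisfy every statement that $F$ a-satisfies. Moreover,
$\partial_aG(U)\le\partial_aG(S-a)=0$, so $G$ is non-increasing and
non-negative.

Let $K=C_c-D_s$. Then $C_s\subseteq K\subseteq A_sB_sC_s$, so $G$ a-satisfies
$\indep{A_s-K}{B_s-K}{K}$. By (i) we have $G(KB_s)=G(KA_sB_s)=0$, and therefore
$G(KA_s)=G(K)$. The sets $C_c$ and $KA_s$ have intersection $K$ and union
$C_cA_s$. Supermodularity and (i) now give
\[
G(C_c)\le G(C_cA_s)+G(K)-G(KA_s)=0 .
\]
Thus $G$ vanishes on all supersets of $C_c$, and it a-satisfies $c$.

The function $(G')^*$ is supermodular, vanishes on sets of size at least $k'$,
and a-satisfies $(s')^*$. Condition (ii) is condition (i) for the dual
statements. By the same argument $(G')^*$ a-satisfies $c^*$. So $G'$
a-satisfies $c$, and so does $F=G+G'$.
\end{proof}

\section{Random Antecedents - Existence of Chains}
\label{sec-chains}

In this section we show that random antecedents force flatness. The main task
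is to construct a distribution on chains that is close enough, in relative
entropy, to a sequence of independent statements.

\subsection{A Covering Lemma}

Let $H(\cdot\,|\,\cdot)$ denote relative entropy, with natural logarithms. For a
distribution $Q$ on strings of length $\ell$ and $J\subseteq\{1,\ldots,\ell\}$,
let $Q^J$ be its marginal on the positions in $J$. The following is a version
of the multivariate covering lemma of information theory (see El Gamal and
Kim~\cite{EK}).

\begin{lemma}
\label{lem-cover}
Fix $\ell\ge1$, $\theta\ge0$, $\varepsilon>0$, and a finite set $\mathcal{Q}$
of distributions on $\{\lA,\lB,\lC,\lD\}^\ell$. The following holds for all
large $n$. Let $m\ge e^{(\theta+\varepsilon)n}$, and let $Q_x\in\mathcal{Q}$,
for $x\in S$, satisfy
\[
\sum_{x\in S}H(Q_x^J\,|\,\pi^J)\le|J|\theta n
\qquad\text{for all non-empty }J\subseteq\{1,\ldots,\ell\}.
\]
Then, with probability at least $1-2^{-n^2}$, there is a sequence of $\ell$
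statements from $\cC_m$ in which the letters of each variable $x$ form a string
in the support of $Q_x$.
\end{lemma}

\begin{proof}
Regard $Q=\prod_xQ_x$ as a distribution on sequences of $\ell$ statements. Let
$\rho_J$ be the density of $Q^J$ relative to $|J|$ independent random
statements. Under $Q$, the variable $\ln\rho_J$ is a sum of $n$ independent,
uniformly bounded terms and has mean at most $|J|\theta n$. Put
$R=e^{(\theta+\varepsilon/2)n}$, and let $T$ be the event that
$\rho_J\le R^{|J|}$ for all non-empty $J$. Then $Q(T)\ge1/2$ for large $n$. Let
$g=\rho_{\{1,\ldots,\ell\}}\mathbf{1}_T$.

Take $\ell$ disjoint blocks of $b=\lfloor m/(\ell n^2)\rfloor$ antecedents. Let
$Y$ be the average of $g$ over the $b^\ell$ sequences whose $j$th member comes
from the $j$th block. Then $\mathbb{E}Y=Q(T)\ge1/2$. Let $g_J$ be the
conditional expectation of $g$ given the statements at the positions in $J$. We
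have $g_J\le\rho_J$, and $g_J=0$ if $\rho_J>R^{|J|}$. Hence
$\mathbb{E}g_J^2\le R^{|J|}\,\mathbb{E}g\le R^{|J|}$.

If two sequences use the same indices exactly at the positions in $J$, the
product of their $g$-values has mean $\mathbb{E}g_J^2$. Such pairs make up a
fraction at most $b^{-|J|}$ of all pairs. Therefore
\[
\operatorname{Var}Y\le\sum_{J\ne\emptyset}(R/b)^{|J|}=o(1).
\]
By Chebyshev's inequality, $Y>0$ with probability at least $1/2$, and then the
required sequence exists. The experiment can be repeated $n^2$ times on
disjoint sets of indices.
\end{proof}

\subsection{Flatness}

For $0<u<1$ and $t\ge1$, define
\begin{gather*}
N_1=1-\delta+\delta/t,\qquad N_0=1-\gamma+\beta(t-1),\\
\psi(u,t)=-u\ln N_1-(1-u)\ln N_0,\qquad \varphi(u)=\max_{t\ge1}\psi(u,t).
\end{gather*}
Define $\psi^*$ and $\varphi^*$ in the same way, with $\gamma$ and $\delta$
exchanged. With $p_{\lD}=\delta/(tN_1)$ and $p_{\lB}=\beta t/N_0$, we have
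\begin{equation}
\label{eq-derivative}
t\,\frac{\partial\psi}{\partial t}=u\,p_{\lD}-(1-u)\,p_{\lB}.
\end{equation}
The right-hand side decreases in $t$ and is negative for large $t$. So the
maximum exists, and it is attained at $t=1$ if and only if
\begin{equation}
\label{eq-drift}
u\,\delta(1-\gamma)\le(1-u)\beta .
\end{equation}
In that case $\varphi(u)=-(1-u)\ln(1-\gamma)$. The function $\varphi$ is
positive. It is also convex, and hence continuous on $(0,1)$.

\begin{proposition}
\label{prop-flat}
Let $u,u'>0$ with $u+u'<1$, let $\theta=\max(\varphi(u),\varphi^*(u'))$, and let
$\varepsilon>0$. If $m\ge e^{(\theta+\varepsilon)n}$, then whp every
supermodular function that a-satisfies $\cC_m$ is
$(\lceil un\rceil,\lceil u'n\rceil)$-flat.
\end{proposition}

\begin{proof}
Fix $a\in S$ and $U,W\subseteq S-a$ with $|U|=\lceil un\rceil$ and
$|S-Wa|=\lceil u'n\rceil$. We show that $\cC_m$ contains an $a$-chain from $U$
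to $W$ with probability at least $1-2^{-n^2}$. There are at most $n4^n$ triples
$(a,U,W)$, so whp this holds for all of them. Each set in the definition of
flatness contains such a $U$ and is contained in such a $W$. Flatness then
follows from Lemma~\ref{lem-chain} and the monotonicity of $\partial_aF$.

Consider a sequence of $\ell$ statements in which $a$ always has the letter
$\lA$. For $x\ne a$, take the string of letters of $x$. Pad it on the left with
$\lB$ if $x\in U$ and with $\lD$ otherwise. Pad it on the right with $\lC$ if
$x\in W$ and with $\lB$ otherwise. Then $x\notin U_j$ if and only if the last
letter other than $\lA$ up to position $j$ is $\lD$. So the sequence is an
$a$-chain from $U$ to $W$ if and only if no padded string contains a block
\begin{equation}
\label{eq-block}
\lD\,\lA\cdots\lA\,\lC\qquad\text{(with zero or more letters $\lA$).}
\end{equation}

\emph{Two sources of letters.} Let $t$ maximize $\psi(u,\cdot)$. The
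\emph{forward source} of $x$ writes from left to right, starting after the left
padding. Its state is $0$ if the most recent letter other than $\lA$ is $\lD$,
and $1$ otherwise. It emits $\lA,\lB,\lC,\lD$ with probabilities
\[
\nu_1=(\alpha,\beta,\gamma,\delta/t)/N_1\ \text{ in state }1,\qquad
\nu_0=(\alpha,\beta t,0,\delta)/N_0\ \text{ in state }0 .
\]
It never completes a block~\eqref{eq-block}. We have
\[
H(\nu_1|\pi)=-\ln N_1-p_{\lD}\ln t,\qquad
H(\nu_0|\pi)=-\ln N_0+p_{\lB}\ln t .
\]
Let $f_{x,j}$ be the expectation of $H(\nu_i|\pi)$, where $i$ is the state in
which the source of $x$ writes position $j$. We claim that
\begin{equation}
\label{eq-cost}
\sum_{x\ne a}f_{x,j}\le\varphi(u)n+O(1).
\end{equation}

The expected fraction $p$ of sources in state $1$ starts at $|U|/(n-1)$, which
lies between $u$ and $u+O(1/n)$. It evolves by
$p\mapsto p(1-p_{\lD})+(1-p)p_{\lB}$. If $t>1$,
then~\eqref{eq-derivative} vanishes. So $u$ is a fixed point, $p=u+O(1/n)$ at all
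times, and $uH(\nu_1|\pi)+(1-u)H(\nu_0|\pi)=\varphi(u)$. If $t=1$, the map is
non-decreasing, because $\beta\le(1-\gamma)(1-\delta)$, and by~\eqref{eq-drift}
it does not decrease $u$. So $p\ge u$ at all times, and the average of
$f_{x,j}$ is $-(1-p)\ln(1-\gamma)\le\varphi(u)$. This proves~\eqref{eq-cost}.

The \emph{backward source} writes from right to left, starting next to the
right padding. It is defined in the same way, with $u'$ in place of $u$ and with
the roles of $(\lC,\gamma)$ and $(\lD,\delta)$ exchanged. It starts in state $1$
exactly for $x\notin W$, and it too never completes a block~\eqref{eq-block}.
Its costs $f'_{x,j}$ satisfy~\eqref{eq-cost} with $\varphi^*(u')$ in place of
$\varphi(u)$.

\emph{Joining the sources.} For $x\ne a$, define $Q_x$ as follows. Choose
$i\in\{1,\ldots,\ell\}$ uniformly and write $\lB$ at position $i$. Fill the
positions to its left from the forward source and, independently, those to its
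right from the backward source. A block~\eqref{eq-block} contains no $\lB$, so
none occurs in the padded string. Let $Q_a$ be concentrated on
$\lA\cdots\lA$. At most five distributions are used, and they do not depend on
$n$.

Given any of the letters that a source has already written, the law of its
next letter is a mixture of its two emission laws. By the chain rule and the
convexity of relative entropy, the letters that the forward source writes at a
set $J'$ of positions have relative entropy at most $\sum_{j\in J'}f_{x,j}$ with
respect to $\pi^{J'}$. The corresponding bound holds for the backward source.
Using convexity once more to average over $i$, we obtain
\[
H(Q_x^J\,|\,\pi^J)\le\sum_{j\in J}\Bigl(\frac{\ell-j}{\ell}f_{x,j}
+\frac{j-1}{\ell}f'_{x,j}+\frac1\ell\ln\frac1\beta\Bigr)
\qquad(x\ne a).
\]
The variable $a$ contributes $|J|\ln(1/\alpha)$. Hence
\[
\sum_{x\in S}H(Q_x^J\,|\,\pi^J)\le
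|J|\Bigl(\theta+\frac1\ell\ln\frac1\beta\Bigr)n+O(1).
\]
Fix $\ell$ with $\ell^{-1}\ln(1/\beta)<\varepsilon/2$. Lemma~\ref{lem-cover},
applied with $\theta+\varepsilon/2$ and $\varepsilon/2$, provides the chain.
\end{proof}

\section{The Case $\beta>\gamma\delta$ - Exactness of the Two-Sided Test}
\label{sec-exact}

We now combine Propositions~\ref{prop-ends} and~\ref{prop-flat}. The argument
depends on the consequent only through the sizes of $C_c$ and $D_c$. We
therefore state it first for a fixed consequent and an arbitrary law $\pi$.

\begin{proposition}
\label{prop-fixed}
Let $u_0,u_0'\ge0$ satisfy
\begin{equation}
\label{eq-region}
u_0+u_0'<1,\qquad u_0\,\delta(1-\gamma)<(1-u_0)\beta,\qquad
u_0'\,\gamma(1-\delta)<(1-u_0')\beta .
\end{equation}
There is a $\zeta>0$ such that the following holds, uniformly in $c$. If $c$ is
a fixed non-trivial statement for which $|C_c|/n$ and $|D_c|/n$ are within
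$\zeta$ of $u_0$ and $u_0'$, respectively, then whp $\cC_{\ttest}$ implies $c$
structurally.
\end{proposition}

\begin{proof}
Choose $u>u_0$ and $u'>u_0'$ so close to $u_0$ and $u_0'$ that they still
satisfy~\eqref{eq-region}, that
\begin{equation}
\label{eq-room}
u<u_0+\frac{(1-u_0)\alpha}{1-\gamma},\qquad
u<u_0(1-\delta)+\frac{(1-u_0)\beta}{1-\gamma},
\end{equation}
and that the same two inequalities hold for $u'$ and $u_0'$ with $\gamma$ and
$\delta$ exchanged. This is possible by~\eqref{eq-region}.
By~\eqref{eq-drift}, the number $\theta=\max(\varphi(u),\varphi^*(u'))$ is
strictly smaller than
\[
\theta_0=\max\bigl(-(1-u_0)\ln(1-\gamma),\ -(1-u_0')\ln(1-\delta)\bigr).
\]

Let $m_0=\lceil e^{(\theta+\theta_0)n/2}\rceil$, $k=\lceil un\rceil$, and
$k'=\lceil u'n\rceil$. The event $\ttest\le m_0$ has probability at most
\[
m_0\min\bigl((1-\gamma)^{n-|C_c|},(1-\delta)^{n-|D_c|}\bigr),
\]
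which is exponentially small if $\zeta$ is small. By
Proposition~\ref{prop-flat} applied to $m_0$, whp every supermodular function
that a-satisfies $\cC_{\ttest}$ is $(k,k')$-flat.

The antecedent $s=s_{\tau_1}$ has law $\pi^S$ conditioned on
$C_s\subseteq C_c$. Its letters are independent, with law $\pi$ on $C_c$ and law
$(\alpha,\beta,0,\delta)/(1-\gamma)$ elsewhere. The expectations of
$|C_c\cup A_s|/n$ and $|(C_c-D_s)\cup B_s|/n$ are thus within $\zeta$ of the
two right-hand sides in~\eqref{eq-room}. For small $\zeta$, Hoeffding's
inequality shows that $s$ satisfies condition (i) of
Proposition~\ref{prop-ends} whp. Dually, $s_{\tau_2}$ satisfies condition (ii)
whp. Both belong to $\cC_{\ttest}$, and Proposition~\ref{prop-ends} applies.
\end{proof}

This gives the first half of the dichotomy.

\begin{theorem}
\label{thm-exact}
If $\beta>\gamma\delta$, then whp $\tau=\tlat=\ttest$. More precisely, whp the
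following are equivalent for all $m$ simultaneously:
\begin{enumerate}
\item[(1)] $(\cC_m,c)$ passes the two-sided test;
\item[(2)] $\cC_m$ implies $c$ structurally;
\item[(3)] $\cC_m\models c$; and
\item[(4)] every measure on binary variables that satisfies $\cC_m$ satisfies $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
The values $u_0=\gamma$ and $u_0'=\delta$ satisfy~\eqref{eq-region}, since both
of its last two inequalities reduce to $\beta>\gamma\delta$. The random
consequent is independent of the antecedents and whp meets the hypothesis of
Proposition~\ref{prop-fixed}. So whp (1) implies (2) for all $m$. We saw in
Section~\ref{sec-prelim} that (2) implies (3), and (3) clearly implies (4).
Finally, (4) implies (1) by Proposition~\ref{prop-exclusion}.
\end{proof}

\begin{example}
The hypothesis holds whenever $\beta\ge\gamma$ or $\beta\ge\delta$, and in
particular for the uniform law. In the symmetric family $\gamma=\delta=\rho$,
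$\alpha=\beta=\frac12-\rho$, it holds exactly for
$\rho<(\sqrt3-1)/2\approx0.366$.
\end{example}

\section{The Case $\beta<\gamma\delta$ - Counter-Models beyond Lattice Exclusion}
\label{sec-models}

Lattice exclusion discards the code $\{0,v\}$ as soon as it violates an
antecedent. We repair the code instead, by a linear version of the chase (Maier
et al.~\cite{MMS}). Each repair creates new vectors, which may violate further
antecedents, so we must show that the process ends.

\begin{definition}
Let $v$ be a vector of a code and let $s$ be a statement with
$C_s\subseteq Z(v)$. To \emph{split $v$ along $s$}, enlarge $E$ by a new basis
element $e$, and enlarge the code by the vector $w$ that is $0$ on $A_sC_s$,
agrees with $v$ on $B_s$, and is $e$ on $D_s$. The vectors $w$ and $v+w$ are the
\emph{children} of the split. Their zero sets are
\begin{equation}
\label{eq-children}
Z(w)=(Z(v)-D_s)\cup A_s,\qquad Z(v+w)=(Z(v)-D_s)\cup B_s .
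\end{equation}
\end{definition}

\begin{example}
Let $S=\{a,b,x\}$ and $v=(e_0,e_0,0)$. Splitting $v$ along
$\indep{a}{b}{\emptyset}$ gives the children $(0,e_0,e)$ and $(e_0,0,e)$. The
uniform measure on their span satisfies $\indep{a}{b}{\emptyset}$ and still
violates $\indep{a}{b}{x}$.
\end{example}

Let $\sigma=\gamma^2\delta(1-\delta)/5$, let $r$ be the least integer with
$(1-\delta)^r\le\sigma$, and let $t_0=e^{\sigma^2/(r+1)}$. These constants
depend only on $\gamma$ and $\delta$. For $1\le t\le t_0$ we have
$t-1\le\gamma/2$, so that $N_0\le1-\gamma/2\le N_1\le1$.

\begin{proposition}
\label{prop-model}
Let $\beta\le\gamma\delta$, $1\le t\le t_0$, and
$0<\varepsilon<\psi(\gamma,t)$. Let
$m=\lfloor e^{(\psi(\gamma,t)-\varepsilon)n}\rfloor$. Then whp there is a code
$V$ such that $P_V$ satisfies $\cC_m$ but not $c$.
\end{proposition}

\begin{proof}
Whp $c$ is non-trivial and $k=|C_c|$ satisfies
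\[
|k-\gamma n|<\sigma n,\qquad 4mN_1^kN_0^{n-k}\le e^{-\varepsilon n/2}.
\]
Fix such a $c$. Let $M$ be an independent Poisson variable with mean $2m$. Whp
$M\ge m$, so we may take $s_1,\ldots,s_M$ as the antecedents. They form a
Poisson process of intensity $2m\pi^S$ on the set of statements. Since
$N_1\ge1/t$ and $N_0\ge1-\gamma$, we have
$\psi(\gamma,t)\le\lambda(\gamma)+\ln t$. For any set $W$ with
$|W|\le(\gamma-\sigma)n$, the statements $s$ with $C_s\subseteq W$ therefore
have total intensity
\begin{equation}
\label{eq-small}
2m(1-\gamma)^{n-|W|}\le2t^n(1-\gamma)^{\sigma n}\le2t^ne^{-2\sigma^2n}.
\end{equation}

\emph{Step 1: The construction.} We grow a tree of vectors, called
\emph{nodes}. The root $w_0$ is $0$ on $C_c$ and equals a basis element $e_0$
elsewhere. Nodes are processed in the order of their creation. To process $v$,
consider the region of statements $s$ with $C_s\subseteq Z(v)$. On the part of
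this region that has not been examined at an earlier node, reveal the
antecedents. On the remaining part, draw an independent Poisson sample of dummy
statements with the same intensity. Split $v$ along each of the statements
obtained, in random order, and declare all children to be nodes.

Because of the dummy statements, whatever has happened before, $v$ is split
along a Poisson number of independent statements, with mean
$2m(1-\gamma)^{n-|Z(v)|}$. Each of them has independent letters, with law $\pi$
on $Z(v)$ and law $(\alpha,\beta,0,\delta)/(1-\gamma)$ elsewhere.

\emph{Step 2: The tree is small.} Give a node $v$ the weight $t^{|Z(v)|-k}$.
Suppose that $|Z(v)|=j\le k$. By~\eqref{eq-children} and $\alpha\le\beta$, the
expected total weight of its children is at most its own weight multiplied by
\[
4mN_1^jN_0^{n-j}\le4mN_1^kN_0^{n-k}\le e^{-\varepsilon n/2}.
\]
Discard for the moment the descendants of nodes with more than $k$ zeros. The
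expected total weight at depth $d$ is then at most $e^{-d\varepsilon n/2}$. So
whp the nodes other than the root have total weight less than $1$. In that case
each of them has fewer than $k$ zeros, and nothing was discarded.

Every weight is at least $t^{-n}$. Hence whp there are at most $t^n$ splits,
and whp no node has depth $L$, for a sufficiently large constant
$L=L(t,\varepsilon)$. By~\eqref{eq-small}, whp every node that is split has at
least $(\gamma-\sigma)n$ zeros. From now on we abort the construction as soon as
one of these properties fails.

\emph{Step 3: Linear combinations.} Suppose that the $i$th split is applied to
the node $v_i$, uses the statement $\indep{A_i}{B_i}{C_i}$ with omitted set
$D_i$, and introduces $e_i$ and $w_i$. Let $V_i$ be the span of
$w_0,\ldots,w_i$. Given the past, the variables fall into $D_i$ independently,
each with probability at least $\delta$. So whp all $D_i$ are non-empty, which
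makes the $w_i$ linearly independent. For $r$ given indices, the number of
variables that lie in none of the corresponding sets $D_i$ is stochastically
dominated by a binomial variable with mean $(1-\delta)^rn\le\sigma n$. By a
union bound over at most $t^{rn}$ choices, whp
\begin{equation}
\label{eq-r}
\text{any $r$ of the sets $D_i$ together cover all but at most $2\sigma n$
variables.}
\end{equation}

Say that split $j$ is \emph{below} split $i$ if $v_j$ is a child of split $i$
or a descendant of one. Expand a vector $z$ in the basis $w_0,w_1,\ldots$\,.
Call split $i$ \emph{exposed} in $z$ if $w_i$ occurs in $z$ and no $w_j$ with
$j$ below $i$ does. The element $e_i$ can appear in the coordinates of $w_j$
only if $j=i$ or $j$ is below $i$. Consequently,
\[
Z(z)\cap D_i=\emptyset\qquad\text{whenever $i$ is exposed in $z$.}
\]
This applies in particular to every $z\in V_i-V_{i-1}$.

Call $z$ \emph{simple} if fewer than $r$ splits are exposed in it.
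By~\eqref{eq-r}, a vector that is not simple has at most $2\sigma n$ zeros.
Every split that occurs in $z$ is exposed or has an exposed split below it. So
there are at most $2^{rL+1}(t^n+1)^r=O(t^{rn})$ simple vectors. Which linear
combinations of $w_0,\ldots,w_i$ are simple is known before the letters of the
$i$th statement are drawn.

We show by induction on $i$ that whp the following hold throughout.
\begin{enumerate}
\item[(a)] Distinct non-zero $y,z\in V_i$ satisfy
$|Z(y)\cap Z(z)|\le(\gamma(1-\delta)+2\sigma)n$.
\item[(b)] A non-zero $z\in V_i$ that is not a node satisfies
$|Z(z)|\le(\gamma-\sigma)n$.
\item[(c)] For $1\le j\le i$, we have $|C_j|>2\sigma n$, and the only vectors of
$V_i$ that vanish on $C_j$ are $0$, $v_j$, $w_j$, and $v_j+w_j$.
\end{enumerate}
For $i=0$ there is nothing to prove. Assume the assertions for $i-1$, and put
$U=Z(v_i)$. Then $|U|\ge(\gamma-\sigma)n$, and every non-zero vector of
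$V_{i-1}$ has at most $(\gamma+\sigma)n$ zeros. We shall use $O(t^{rn})$
estimates, each of which fails with conditional probability at most
$e^{-2\sigma^2n}$. Over all splits, the total probability of failure is
$O(t^{(r+1)n}e^{-2\sigma^2n})=O(e^{-\sigma^2n})$.

For (a), suppose that $y$ and $z$ are not both in $V_{i-1}$. Exactly one of $y$,
$z$, and $y+z$ lies in $V_{i-1}$. Call it $y'$. Then $y'\ne0$ and
$Z(y)\cap Z(z)\subseteq Z(y')-D_i$. If $y'$ is not simple, we are done. If it
is simple, Hoeffding's inequality gives
$|Z(y')-D_i|\le(1-\delta)(\gamma+\sigma)n+\sigma n$, as required.

For (b), it suffices to treat simple vectors $z=w_i+y$ with
$y\in V_{i-1}-\{0,v_i\}$. A variable $x\in U$ is a zero of $z$ exactly if
$x\in Z(y)-D_i$. A variable $x\notin U$ is a zero of $z$ exactly if either
$x\in A_i$ and $y(x)=0$, or $x\in B_i$ and $y(x)=v_i(x)$. As $v_i(x)\ne0$, at
most one of these two conditions on $y(x)$ holds, so $x$ is a zero with
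probability at most $\beta/(1-\gamma)$. Applying (a) to $y$ and $v_i$, and using
$\beta\le\gamma\delta$, we find that the conditional expectation of $|Z(z)|/n$
is at most
\[
(1-\delta)\bigl(\gamma(1-\delta)+2\sigma\bigr)
+\frac{(1-\gamma+\sigma)\beta}{1-\gamma}
\le\gamma-\gamma\delta(1-\delta)+3\sigma\le\gamma-2\sigma .
\]
Hoeffding's inequality gives (b).

For (c), note that $|C_i|$ has mean $\gamma|U|\ge19\sigma n$, so
$|C_i|>2\sigma n$ by Hoeffding's inequality. Let $y\in V_{i-1}-\{0,v_i\}$. If
$y$ is not simple, it has too few zeros to vanish on $C_i$. If it is simple, we
use that $|U-Z(y)|\ge(\gamma\delta-3\sigma)n\ge2\sigma n$ by (a). The set $C_i$
misses $U-Z(y)$ with probability at most $(1-\gamma)^{2\sigma n}$. Outside this
event, $y$ does not vanish on $C_i$, and neither does $w_i+y$. This proves (c)
for $j=i$. For $j<i$, the set $D_i$ misses $C_j$ with probability at most
$(1-\delta)^{2\sigma n}$. Outside this event, no vector of $V_i-V_{i-1}$
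vanishes on $C_j$. The induction is complete.

\emph{Step 4: Verification.} Let $V$ be the final code. We apply
Lemma~\ref{lem-code}(1). Every revealed antecedent was used in some split $j$.
It is satisfied by (c), since $w_j$ vanishes on $A_jC_j$, the vector $v_j+w_j$
vanishes on $B_jC_j$, and $v_j$ is their sum.

Given the tree, the unrevealed antecedents form a Poisson process on those
statements whose conditioning set lies in the zero set of no node. By (b)
and~\eqref{eq-r}, there is a family of $O(t^{rn})$ sets, each of size at most
$(\gamma-\sigma)n$, such that the zero set of every non-zero vector other than
a node lies in a member of the family. By~\eqref{eq-small}, whp no member
contains the conditioning set of an unrevealed antecedent. Then only the zero
vector vanishes on such a conditioning set, and the antecedent is satisfied.

Finally, no non-zero vector of $V$ has more than $k=|C_c|$ zeros, so none
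vanishes on $A_cC_c$ or on $B_cC_c$. But $w_0$ is non-zero and vanishes on
$C_c$. Hence $P_V$ violates $c$.
\end{proof}

The dual statements $c^*,s_1^*,s_2^*,\ldots$ follow the product law with
$\gamma$ and $\delta$ exchanged. By Lemma~\ref{lem-code}(2),
Proposition~\ref{prop-model} thus also holds with $\psi^*(\delta,t)$ in place
of $\psi(\gamma,t)$, and with the corresponding constant $t_0^*$ in place of
$t_0$. The second half of the dichotomy follows.

\begin{theorem}
\label{thm-fail}
If $\beta<\gamma\delta$, then there is a $\kappa>0$ such that whp
$\tau\ge e^{\kappa n}\,\tlat$.
\end{theorem}

\begin{proof}
We have $\psi(\gamma,1)=\lambda(\gamma)$ and
$\psi^*(\delta,1)=\lambda(\delta)$. By~\eqref{eq-derivative}, both functions
have derivative $\gamma\delta-\beta>0$ at $t=1$. So there are $\kappa>0$ and
$t\le\min(t_0,t_0^*)$ with
$\max(\psi(\gamma,t),\psi^*(\delta,t))=\Lambda+3\kappa$. By
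Proposition~\ref{prop-model} or its dual, whp
$\tau\ge e^{(\Lambda+2\kappa)n}$. By Lemma~\ref{lem-times}, whp
$\tlat\le e^{(\Lambda+\kappa)n}$.
\end{proof}

\section{The Threshold for Implication}
\label{sec-threshold}

The same function $\psi$ governs the chains of Section~\ref{sec-chains} and the
counter-models of Section~\ref{sec-models}. This lets us locate the threshold
on both sides of the critical surface. Put
\[
\Theta=\max\bigl(\varphi(\gamma),\varphi^*(\delta)\bigr).
\]
By~\eqref{eq-drift}, $\Theta=\Lambda$ if $\beta\ge\gamma\delta$, and
$\Theta>\Lambda$ otherwise.

\begin{theorem}
\label{thm-exponent}
For every $\pi$ and every $\varepsilon>0$, whp
$\tau\le e^{(\Theta+\varepsilon)n}$. Moreover, there is an $\eta>0$, depending
only on $\gamma$ and $\delta$, such that if $\beta\ge\gamma\delta-\eta$, then
for every $\varepsilon>0$, whp $\tau\ge e^{(\Theta-\varepsilon)n}$.
\end{theorem}

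\begin{proof}
By continuity, there are positive $u<\gamma$ and $u'<\delta$ with
$\max(\varphi(u),\varphi^*(u'))\le\Theta+\varepsilon/2$. Let
$m=\lfloor e^{(\Theta+\varepsilon)n}\rfloor$. By Proposition~\ref{prop-flat},
whp every supermodular $F$ that a-satisfies $\cC_m$ is
$(\lceil un\rceil,\lceil u'n\rceil)$-flat. Whp we also have $|C_c|\ge un$ and
$|D_c|\ge u'n$. The gap of $F$ at $c$ is a sum of terms
$\partial_aF(Kb)-\partial_aF(K)$ with $C_c\subseteq K$ and
$Kab\subseteq S-D_c$. All of them vanish by flatness, which proves the upper
bound.

If $\beta\ge\gamma\delta$, the lower bound follows from Lemma~\ref{lem-times}.
Let $\beta<\gamma\delta$. Since $p_{\lB}\ge\beta/(1-\gamma)$, the value
of~\eqref{eq-derivative} at $u=\gamma$ and $t=t_0$ is at most
\[
\frac{\gamma\delta}{1+(t_0-1)(1-\delta)}-\beta .
\]
This is non-positive if $\beta\ge\gamma\delta-\eta$ and $\eta$ is small enough
in terms of $\gamma$ and $\delta$. The maximum that defines $\varphi(\gamma)$ is
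then attained in $[1,t_0]$. After decreasing $\eta$, the maximum that defines
$\varphi^*(\delta)$ is likewise attained in $[1,t_0^*]$.
Proposition~\ref{prop-model} and its dual give the lower bound.
\end{proof}

For the uniform law, Theorem~\ref{thm-exact} also yields the shape of the
transition.

\begin{corollary}
\label{cor-uniform}
Let $\alpha=\beta=\gamma=\delta=1/4$, let $z\in\mathbb{R}$, and let
$m=\lfloor(4/3)^{3n/4+z\sqrt n}\rfloor$. Then
\[
\lim_{n\to\infty}\Pr(\cC_m\models c)=
\Pr\bigl(\max(\xi_1,\xi_2)\le4z/\sqrt3\bigr),
\]
where $(\xi_1,\xi_2)$ is a standard bivariate normal vector with correlation
$-1/3$.
\end{corollary}

\begin{proof}
Given $c$, the times $\tau_1$ and $\tau_2$ are geometric with means
$(4/3)^{n-|C_c|}$ and $(4/3)^{n-|D_c|}$. So $\log_{4/3}\ttest$ differs from
$\max(n-|C_c|,n-|D_c|)$ by a quantity that is bounded in probability. The counts
$|C_c|$ and $|D_c|$ have means $n/4$, variances $3n/16$, and covariance $-n/16$.
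Now apply the central limit theorem and Theorem~\ref{thm-exact}.
\end{proof}

\section{Decision Algorithm}
\label{sec-algorithm}

Suppose that $\beta>\gamma\delta$. By Theorem~\ref{thm-exact}, answering
``true'' whenever the two-sided test passes is wrong with probability
$e^{-\Omega(n)}$, uniformly in $m$. This error can be removed, because
structural implication is a linear programming problem (see~\cite{Nie,BHLS}).
Fix a rational number $\kappa$ with $0<\kappa<\Lambda/\ln2$.

\medskip
\noindent{\bf Decision Algorithm}. {\tt Input}: A list of $m$ antecedents and a
consequent $c$. {\tt Test}: if $c$ is trivial, return ``true.'' If the two-sided
test rejects, return ``false.'' If $m\ge2^{\kappa n}$ and no supermodular
function has gap $0$ at every antecedent and gap $1$ at $c$, return ``true.''
Otherwise return ``unknown.''

\begin{corollary}
\label{cor-algorithm}
The algorithm never gives a wrong answer and runs in time polynomial in the
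length of its input. If $\beta>\gamma\delta$, then whp it returns ``unknown''
on none of the instances $(\cC_m,c)$, $m\ge0$.
\end{corollary}

\begin{proof}
Correctness follows from Sections~\ref{sec-prelim} and~\ref{sec-lattice}. The
linear program has $2^n$ unknowns and $O(n^22^n+m)$ constraints. It is solved
only if $2^n\le m^{1/\kappa}$. By Lemma~\ref{lem-times}, whp
$\ttest\ge2^{\kappa n}$, and the last assertion follows from
Theorem~\ref{thm-exact}.
\end{proof}

\begin{remark}
For the uniform law this is a counting statement. Among the $4^{n(m+1)}$
instances with $n$ variables and a list of $m$ antecedents, the decision gap is
a fraction $e^{-\Omega(n)}$, uniformly in $m$. If $\beta>\gamma\delta$ and
$\lambda(\gamma)>\lambda(\delta)$, then whp $\tau=\tau_1$, so Heuristic~1
of~\cite{NVG} is exact even without its dual. If instead
$\lambda(\gamma)<\lambda(\delta)$, the proof of Lemma~\ref{lem-times} shows that
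the inclusion $\cL(c)\subseteq\cL(\cC_m)$ holds exponentially before time
$\tau_2$, so the dual half of the test is needed.
\end{remark}

\section{Conclusion and Future Work}
\label{sec-conclusion}

For random CI statements drawn from a fixed positive product law, the power of
lattice exclusion was shown to depend on the sign of $\beta-\gamma\delta$. If
the sign is positive, two containment checks decide the implication problem with
high probability, and the instances that pass them can be validated by linear
programming. If it is negative, there is an exponentially wide range of numbers
of antecedents in which typical instances are invalid and yet pass both the
criterion and its dual.

Several questions remain. On the critical surface we have determined the
exponent of $\tau$, but not whether $\tau=\ttest$. Below the surface, the strip
in which $\Theta$ is proved exact is narrow, since our construction requires
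that distinct splits do not interact. A treatment of the whole region would need
finite counter-models for antecedents that interact cyclically. Finally, it
would be interesting to know for which product laws the implications in
Theorem~\ref{thm-exact} can be derived from the semi-graphoid axioms alone.

\end{document}
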